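\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{On/off control with a switching cost: a short proof of the Chambrion--Millerioux oscillation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Chambrion and Millerioux about a vehicle whose engine is either on or off and costs a fixed amount to start. The speed obeys an autonomous scalar equation with a continuous, possibly non-Lipschitz, right-hand side. We keep their assumptions: chiefly, one attracting speed for each mode, a convexity condition and an upper bound on the starting cost. Fix a closed interval between the two attracting speeds and a mean speed in its interior. The theorem says that, among the periodic runs which stay in this interval and have this mean speed, the least average consumption is attained with two switches per period. We use a straight line to bound the cost of all such runs from below, and we widen one oscillation until it attains a bound of this kind. Existence and structure of the optimum are obtained together.
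\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In low-consumption races, a vehicle with an on/off engine has to keep a given mean speed on as little energy as possible. Each start of the engine has a price, so that holding a nearly constant speed by fast switching is wasteful. Drivers accelerate up to some speed, coast down to a lower one, and repeat. Chambrion and Millerioux \cite[Proposition 3]{CM} showed that, for autonomous dynamics and under the assumptions recalled in Section~\ref{SEC_setting}, an oscillation of this kind is optimal among periodic runs. The purpose of this note is to give a simpler proof of their theorem.

The pattern is familiar in train control. For a locomotive with discrete throttle settings, Cheng, Howlett and Pudney \cite{CH,PH,HC} derived necessary conditions for a fixed sequence of settings. These lead to coasting and powering between two critical speeds, located where a line meets a convex curve. For cars the pattern is called pulse-and-glide; see \cite{WDF} for an analysis by the Maximum Principle. For controllable planar Lipschitz systems with one averaged constraint, Bright \cite{Bright} obtains relaxed optimal solutions alternating between two periodic or stationary regimes. For the theorem considered here, the only earlier proof we know is the original one.

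That proof meets two difficulties, and treats them separately.

The first is the shape of a minimizer. In \cite{CM}, it is deduced from a finite horizon problem, where a first order variation of the switching speeds gives a rank condition.

The second is the existence of a minimizer, since both the period and the number of switches are free. It is obtained there from compactness at fixed period and bounded number of switches, continuity of the optimal cost in the period, an estimate for short periods and an asymptotic expansion for long ones. The expansion splits into cases, according to whether the limit speeds are reached in finite time.

We replace these steps by one inequality. Over a period, the power consumed can be replaced by a convex function $G$ of the speed alone. Draw a line $\ell$ which cuts off, above the graph of $G$, a weighted area equal to the starting cost. A run spends less than $\ell$ only at speeds where $G<\ell$, and each start of the engine allows at most one passage up and one passage down through these speeds. The savings therefore never exceed the price of the starts. It remains to find a line and an oscillation for which they are equal. The resulting proof has the following features:
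\begin{itemize}
\item it uses no variation of trajectories, no compactness of sets of controls and no asymptotic expansion;
\item Lipschitz and non-Lipschitz dynamics are handled by the same construction;
\item the constraint on the speed, which is part of the statement in \cite{CM} but is not discussed in the proof given there, is treated explicitly;
\item the equality case identifies all the minimizers.
\end{itemize}

Several ingredients are borrowed. The function $G$ (up to sign) and the use of the speed as integration variable are in \cite{CM}. Removing a total derivative to get a cost that depends on the state alone is a classical device, see \cite{SS}. Balancing a fixed cost against the area between a convex graph and a horizontal line is Zheng's optimality condition for $(r,Q)$ inventory policies \cite{Zheng}, and the algorithm of \cite{FZ} finds such a policy by widening an interval. The underlying comparison is that of the bathtub principle \cite[Theorem 1.14]{LL}. Our contribution is to combine these ideas into a proof of the theorem of \cite{CM}, with its mean speed constraint, its speed limits and its low regularity. No result of these works is used below.

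Section~\ref{SEC_setting} recalls the problem and its assumptions, and records two identities. Section~\ref{SEC_main} states and proves the theorem, then explains how to compute the optimal speeds.

\section{Autonomous dynamics with periodic controls}\label{SEC_setting}

\subsection{Statement of the problem}

The speed $x$ of the vehicle satisfies
\begin{equation}\label{EQ_dyn}
\dot x=f(x,u),\qquad f:\mathbf{R}\times\{0,1\}\to\mathbf{R},
\end{equation}
where $u=1$ means that the engine is on. Solutions are absolutely continuous and satisfy \eqref{EQ_dyn} almost everywhere.

\begin{assumption}\label{ASS_reg}
For each $u\in\{0,1\}$, the function $f(\cdot,u)$ is continuous, and \eqref{EQ_dyn} has exactly one forward solution from each initial speed.
\end{assumption}

Let $I$ be an interval and $V\in I$. We write $\mathcal U_V^I$ for the set of piecewise constant controls $u:[0,T]\to\{0,1\}$, with arbitrary period $T>0$, such that the solution starting from $x(0)=V$ stays in $I$ and
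$$
u(T)=u(0),\qquad x(T)=V,\qquad \frac1T\int_0^T x(t)\,\mathrm{d}t=V .
$$
Those with at most two discontinuities form the subset $\mathcal U_V^{2,I}$. The cost and the average cost of $u$ are
$$
C(u)=\int_0^T h\big(x(t),u(t)\big)\,\mathrm{d}t+\alpha N(u),\qquad C^a(u)=\frac{C(u)}{T}.
$$
Here $h$ is the power consumed, $\alpha>0$ is the starting cost, and $N(u)$ counts the jumps of $u$ from $0$ to $1$.

\begin{problem}\label{PROB}
Minimize $C^a$ over $\mathcal U_V^I$.
\end{problem}

\subsection{Physical assumptions}

The following hypotheses are those of \cite{CM}, with the same numbering.

\begin{assumption}\label{ASS_phys}
\begin{enumerate}
\item\label{A_on} For some $V^\ast>0$, $f(\cdot,1)$ is positive below $V^\ast$, zero at $V^\ast$ and negative above.
\item\label{A_order} $f(\cdot,0)<f(\cdot,1)$.
\item\label{A_off} For some $V_\ast$, $f(\cdot,0)$ is positive below $V_\ast$, zero at $V_\ast$ and negative above.
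\item\label{A_zero} $h(\cdot,0)=0$ and $h(\cdot,1)>0$.
\item\label{A_mono} $h(\cdot,1)$ is non-decreasing.
\item\label{A_switch} The three integrals in
\begin{align*}
J&=\int_{V_\ast}^{V^\ast}\frac{h(V^\ast,1)-h(s,1)}{f(s,1)}\,\mathrm{d}s,\\
R&=\frac{h(V^\ast,1)}{V^\ast-V_\ast}\left(\int_{V^\ast}^{V_\ast}\frac{s-V_\ast}{f(s,0)}\,\mathrm{d}s+\int_{V_\ast}^{V^\ast}\frac{s-V^\ast}{f(s,1)}\,\mathrm{d}s\right)
\end{align*}
converge, and $J+\alpha<R$.
\item\label{A_conv} On $[V_\ast,V^\ast]$, the function $F(s)=\dfrac{h(s,1)f(s,0)}{f(s,1)-f(s,0)}$ is strictly convex or strictly concave.
\end{enumerate}
\end{assumption}

The first three items give $V_\ast<V^\ast$. As item~\ref{A_switch} requires, $h$ is understood to be defined for all speeds in $[V_\ast,V^\ast]$, even if $V_\ast<0$. It is of class $C^1$ in \cite{CM}; we only assume that it is continuous.

\subsection{Preliminaries}

From now on, $I\subset[V_\ast,V^\ast]$ is a closed interval and $V$ is an interior point of $I$. On $[V_\ast,V^\ast]$, put
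$$
a=f(\cdot,1),\qquad b=-f(\cdot,0),\qquad h_1=h(\cdot,1),\qquad G=-F=\frac{h_1b}{a+b}.
$$
The functions $a$ and $b$ are positive, except that $a(V^\ast)=b(V_\ast)=0$. Hence $G$ is continuous, $G(V_\ast)=0$ and $G(V^\ast)=h_1(V^\ast)$. On $(V_\ast,V^\ast)$ we use the weight
$$
w=\frac1a+\frac1b ,
$$
so that $w(s)\,\mathrm{d}s$ is the time needed to cross $[s,s+\mathrm{d}s]$ once in each direction.

Let $u\in\mathcal U_V^I$, and let $\Phi$ be a primitive of $h_1/(a+b)$. Since $G+\Phi'a=h_1$ and $G-\Phi'b=0$, we have $h(x,u)=G(x)+\frac{\mathrm{d}}{\mathrm{d}t}\Phi(x)$ in both modes. The last term integrates to zero over a period. Moreover, $\ell(x(t))$ has mean $\ell(V)$ for every affine function $\ell$. This gives the first identity:
\begin{equation}\label{EQ_cost}
C(u)-T\ell(V)=\alpha N(u)-\int_0^T(\ell-G)\big(x(t)\big)\,\mathrm{d}t .
\end{equation}

The control $u$ is not constant, for otherwise $x$ would move monotonically away from $V$. If we identify the times $0$ and $T$, the switches therefore cut the resulting circle into $N(u)$ closed arcs with engine on and $N(u)$ closed arcs with engine off. We call these arcs the \emph{phases} of $u$. The speed is monotone on each of them. If $P$ is a phase in mode $i\in\{0,1\}$, and $\varphi:I\to[0,+\infty)$ is continuous and vanishes on $I\cap\{V_\ast,V^\ast\}$, we have the second identity:
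\begin{equation}\label{EQ_phase}
\int_P\varphi\big(x(t)\big)\,\mathrm{d}t=\int_{x(P)}\frac{\varphi(s)}{|f(s,i)|}\,\mathrm{d}s .
\end{equation}
Indeed, the times at which $x\in\{V_\ast,V^\ast\}$ contribute nothing. The other times form an interval on which $\dot x=f(x,i)\neq0$, and there we substitute $s=x(t)$.

\section{Optimality of a single oscillation}\label{SEC_main}

\subsection{Main result}

The first assertion below is \cite[Proposition 3]{CM}. The second comes with the proof.

\begin{proposition}\label{PRO_main}
Let Assumptions \ref{ASS_reg} and \ref{ASS_phys} hold, let $I\subset[V_\ast,V^\ast]$ be a closed interval and let $V$ be interior to $I$. Then Problem~\ref{PROB} has a solution, and
$$
\inf_{\mathcal U_V^I}C^a=\min_{\mathcal U_V^{2,I}}C^a .
$$
Moreover, there are speeds $p<V<q$ in $I$ such that $u\in\mathcal U_V^I$ is a solution if and only if $x(P)=[p,q]$ for every phase $P$ of $u$.
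\end{proposition}

\subsection{Proof}

We check that $G$ is convex, prove the lower bound, and construct a family of oscillations with mean speed $V$. The last step picks one of them.

\subsubsection{Convexity of $G$}

For $V_\ast\le p<q\le V^\ast$, let $\ell_{p,q}$ be the affine function equal to $G$ at $p$ and $q$. Write $\ell^\ast=\ell_{V_\ast,V^\ast}$ and
$$
A(p,q)=\int_p^q(\ell_{p,q}-G)\,w\,\mathrm{d}s .
$$

\begin{lemma}\label{LEM_convex}
We have $\alpha<A(V_\ast,V^\ast)<+\infty$, and $G$ is strictly convex. The function $A$ is finite and continuous, and $A(p,q)\to0$ as $p,q\to V$.
\end{lemma}

\noindent\textbf{Proof:}
With $k=h_1(V^\ast)/(V^\ast-V_\ast)$, we have $\ell^\ast(s)=k(s-V_\ast)=h_1(V^\ast)+k(s-V^\ast)$. Since $Gw=h_1/a$,
$$
(\ell^\ast-G)(s)\,w(s)=\frac{h_1(V^\ast)-h_1(s)}{a(s)}+k\,\frac{s-V^\ast}{a(s)}+k\,\frac{s-V_\ast}{b(s)} .
$$
By Assumptions \ref{ASS_phys}.\ref{A_mono} and \ref{ASS_phys}.\ref{A_switch}, each term has constant sign and is integrable, $J\geq0$, and $A(V_\ast,V^\ast)=J+R>\alpha$. In particular $G<\ell^\ast$ somewhere, so $G$ is not concave. By Assumption \ref{ASS_phys}.\ref{A_conv}, it is strictly convex. Hence
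\begin{equation}\label{EQ_chord}
\ell_{p,q}>G\ \text{ on }(p,q),\qquad \ell_{p,q}<G\ \text{ on }[V_\ast,V^\ast]\setminus[p,q],
\end{equation}
and $A(p,q)=\int_{V_\ast}^{V^\ast}\max(\ell_{p,q}-G,0)\,w\,\mathrm{d}s$. The inequality $\ell_{p,q}\le\ell^\ast$ holds at $p$ and $q$, hence between them. So this integrand is at most $(\ell^\ast-G)w$, and it vanishes outside $[p,q]$. The remaining claims follow by dominated convergence.
\hfill$\blacksquare$

\subsubsection{Cost estimate for all admissible controls}

\begin{lemma}\label{LEM_bound}
Let $p<q$ be in $I$, and let $\ell$ be an affine function such that
\begin{enumerate}
\item[(i)] $\ell>G$ on $(p,q)$ and $\ell<G$ on $I\setminus[p,q]$;
\item[(ii)] $\ell\le G$ on $I\cap\{V_\ast,V^\ast\}$;
\item[(iii)] $\int_p^q(\ell-G)\,w\,\mathrm{d}s=\alpha$.
\end{enumerate}
Then $C^a(u)\ge\ell(V)$ for every $u\in\mathcal U_V^I$, with equality if and only if $x(P)=[p,q]$ for every phase $P$.
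\end{lemma}

\noindent\textbf{Proof:}
On $I$, let $\varphi=\max(\ell-G,0)$. By (i), it equals $\ell-G$ on $[p,q]$ and vanishes elsewhere. By (ii), we may apply \eqref{EQ_phase} to the $N(u)$ phases of each mode. Thus
\begin{equation}\label{EQ_key}
\int_0^T(\ell-G)(x)\,\mathrm{d}t\ \le\ \int_0^T\varphi(x)\,\mathrm{d}t\ \le\ N(u)\int_p^q\Big(\frac{\varphi}{a}+\frac{\varphi}{b}\Big)\mathrm{d}s .
\end{equation}
The right-hand side is $\alpha N(u)$ by (iii), so \eqref{EQ_cost} gives $C^a(u)\ge\ell(V)$. By (i), the first inequality in \eqref{EQ_key} is an equality exactly when $x$ stays in $[p,q]$, and the second exactly when every $x(P)$ contains $[p,q]$.
\hfill$\blacksquare$

\subsubsection{Oscillations with a given mean speed}

An oscillation has mean speed $V$ when the distance it gains above $V$, compared with uniform motion, equals the distance it loses below $V$. We take this distance $d$ as a parameter.

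\begin{lemma}\label{LEM_family}
There are controls $u_d\in\mathcal U_V^{2,[V_\ast,V^\ast]}$ and speeds $p_d<V<q_d$, for $d>0$, such that $x(P)=[p_d,q_d]$ for both phases $P$ of $u_d$. The pair $(p_d,q_d)$ is continuous in $d$. It tends to $(V,V)$ as $d\to0$ and to $(V_\ast,V^\ast)$ as $d\to+\infty$.
\end{lemma}

\noindent\textbf{Proof:}
For $v\in[V_\ast,V^\ast]$, let
$$
D(v)=\int_V^v(s-V)\,w(s)\,\mathrm{d}s\ \in[0,+\infty].
$$
This function maps $[V_\ast,V]$ and $[V,V^\ast]$ homeomorphically onto the subintervals $[0,D(V_\ast)]$ and $[0,D(V^\ast)]$ of $[0,+\infty]$, with $D(V)=0$. The equations
\begin{equation}\label{EQ_pq}
D(p_d)=\min\big(d,D(V_\ast)\big),\qquad D(q_d)=\min\big(d,D(V^\ast)\big)
\end{equation}
therefore define speeds $p_d<V<q_d$ with the stated continuity and limits. Since $D(p_d)$ and $D(q_d)$ are finite, so is $\int_{p_d}^{q_d}w\,\mathrm{d}s$.

We can thus, in finite time, accelerate from $V$ to $q_d$, coast down to $p_d$, and accelerate back to $V$. With $s=x(t)$ as variable, the integral of $x-V$ is $D(q_d)$ over the part of this run above $V$, and $-D(p_d)$ over the part below. If $D(q_d)<d$, then $q_d=V^\ast$, and we stay at that speed with the engine on for a time $(d-D(q_d))/(V^\ast-V)$. If $D(p_d)<d$, then $p_d=V_\ast$, and we stay at that speed with the engine off for a time $(d-D(p_d))/(V-V_\ast)$. The two integrals are now $d$ and $-d$, so the mean speed is $V$. The resulting control $u_d$ takes the successive values $1,0,1$.
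\hfill$\blacksquare$

\subsubsection{Completion of the proof of Proposition \ref{PRO_main}}\label{SEC_completion}

Consider the set
$$
E=\big\{d>0:\ [p_d,q_d]\subset I\ \text{ and }\ A(p_d,q_d)\le\alpha\big\}.
$$
By Lemmas \ref{LEM_convex} and \ref{LEM_family}, it contains every small $d$ and is closed in $(0,+\infty)$. It is bounded because $A(V_\ast,V^\ast)>\alpha$. Let $d_0$ be its largest element, and put $p=p_{d_0}$, $q=q_{d_0}$. Then $u_{d_0}\in\mathcal U_V^{2,I}$, and its speed ranges over $[p,q]$ in both phases. By Lemma~\ref{LEM_bound}, both assertions of the proposition follow once we find a line $\ell$ satisfying (i)--(iii).

If $A(p,q)=\alpha$, the chord $\ell=\ell_{p,q}$ does so, by \eqref{EQ_chord}.

If $A(p,q)<\alpha$, then $[p_d,q_d]\not\subset I$ for $d$ slightly larger than $d_0$. By continuity, $q=\max I<V^\ast$ or $p=\min I>V_\ast$. In the first case, we turn the chord about its left end:
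$$
\ell(s)=\ell_{p,q}(s)+\kappa\,(s-p),\qquad
\kappa=\frac{\alpha-A(p,q)}{\int_p^q(s-p)\,w(s)\,\mathrm{d}s}>0 .
$$
The denominator is finite because $\int_p^qw\,\mathrm{d}s$ is, and (iii) holds by the choice of $\kappa$. By \eqref{EQ_chord}, $\ell-G$ is negative on $[V_\ast,p)$, zero at $p$ and positive on $(p,q]$. Since $I\subset[V_\ast,q]$ and $q<V^\ast$, this gives (i) and (ii). The second case is symmetric, with $q-s$ in place of $s-p$.
\hfill$\blacksquare$

\begin{remark}
The inequality $\alpha<R-J$ of Assumption \ref{ASS_phys}.\ref{A_switch} served only to get $\alpha<R+J$, so it can be replaced by this weaker condition. The quantity $\alpha-R-J$ already appears in the long period expansion \cite[equation (14)]{CM}.

The threshold $R+J$ cannot be raised. Keep the other hypotheses, and suppose that $G$ is strictly convex, $I=[V_\ast,V^\ast]$ and $\alpha>R+J$. Relations \eqref{EQ_cost} and \eqref{EQ_key}, with $\ell=\ell^\ast$ and $[p,q]=I$, give $C^a(u)>\ell^\ast(V)$ for all $u\in\mathcal U_V^I$. But \eqref{EQ_cost} also gives $C^a(u_d)\le\ell^\ast(V)+\alpha/T_d$, where the period $T_d$ of $u_d$ is at least $d/(V^\ast-V)$. The infimum is therefore $\ell^\ast(V)$, and it is not attained.
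\end{remark}

\subsection{Practical determination of the two speeds}

The proof is constructive. By \eqref{EQ_pq}, the intervals $[p_d,q_d]$ grow with $d$. A chord of $G$ over an interval lies above the chords over its subintervals, so $A(p_d,q_d)$ is non-decreasing and $E=(0,d_0]$. The comparison of candidate costs in \cite[Section 3.4]{CM} can thus be replaced by a bisection.

\medskip
\noindent\textbf{Step 1: speeds.} For a trial value of $d$, solve the two monotone equations \eqref{EQ_pq}.

\noindent\textbf{Step 2: test.} If $[p_d,q_d]\subset I$ and $A(p_d,q_d)\le\alpha$, then $d\le d_0$. Otherwise $d>d_0$. Update $d$ accordingly and repeat.

\noindent\textbf{Step 3: output.} The control $u_{d_0}$ is optimal. Its average cost is $\ell(V)$, where $\ell$ is the line of Section~\ref{SEC_completion}.

\section{Conclusions}

The periodic optimality theorem of Chambrion and Millerioux has been proved under its original assumptions, including speed limits and non-Lipschitz dynamics. The optimal oscillation is found by widening the range of speeds, at constant mean, until the weighted area under the chord equals the starting cost or a speed limit prevents further widening. Inequality \eqref{EQ_key} then compares it with every admissible control at once. The finite horizon and non-autonomous results of \cite{CM} are separate statements, which are neither used nor reproved here.

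\end{document}
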